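# When k-testable inference generalizes: a complexity trichotomy for directed acyclic graph languages

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We ask when k-TSS inference produces a new connected graph for every value of k.
- The problem is polynomial, PSPACE-complete or undecidable, according to the allowed degrees.
- The three cases cover every typed alphabet that is closed under lowering degrees.
- The lower bounds hold for a single unlabeled sample with in- and out-degrees at most two.

**Abstract**

For strings and trees, the smallest language that is k-testable in the strict sense (k-TSS) and contains a given sample is the sample itself, once k is large. Gallego, López and Calera-Rubio observed that this fails for directed acyclic graphs: some samples yield new connected graphs however large k is. We determine how hard it is to recognize these samples, for every fixed typed alphabet that is closed under lowering degrees. The problem is polynomial if paths cannot merge at inner nodes, or cannot split at all. It is PSPACE-complete if paths can merge at inner nodes and split only at sources. It is undecidable if paths can both merge and split at inner nodes. In the three cases, the worst-case size of the smallest new graph is respectively linear, exponential, and beyond every computable bound.

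*Keywords:* Graph languages, grammatical inference, k-testable languages, PSPACE-completeness, undecidability

## 1. Introduction

A learner that works from positive data has to decide how far to go beyond its sample. In the inference of k-TSS languages, this decision is controlled by the window size k. For strings [10] and trees [9], a large enough window switches generalization off, and the learner returns exactly its sample.

Gallego, López and Calera-Rubio [8], continuing [13], defined the k-TSS language $L_k(G)$ of a sample $G$ of directed acyclic graphs. They noticed that generalization can no longer be switched off. One reason is harmless: $L_k(G)$ contains the disjoint unions of sample graphs. But they also showed that the pieces of a sample can sometimes be assembled in a new way, even when k exceeds its diameter [8, Lemma 1 and Figure 4]. We ask *for which samples this happens*.

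The closest results concern graphs with prescribed neighborhoods. Bulitko [4] proved that the existence of such a graph is undecidable (see also [5]). Esselstein and Winkler [6] gave polynomial algorithms for cycle-free neighborhoods. The corresponding uniqueness question is stated in [15], where it is reduced to a special case. Bridson and Wilton [3] proved that one cannot decide whether a finite square complex has a non-trivial connected finite covering. For DAG automata, Blum and Drewes [2] decide emptiness and finiteness in polynomial time.

These results do not settle our question. Existence is trivial here, because every allowed piece comes with a sample graph that contains it. The windows of [8] look only forwards, so a new graph need not be a covering of a sample. Finally, DAG automata cannot require two paths to meet again, whereas windows can.

In this paper, we first characterize the samples that generalize when inner nodes cannot merge paths, or cannot split them. This gives polynomial-time and polynomial-space algorithms.

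Second, we prove matching lower bounds, which yield a trichotomy (Theorem 4). The middle case is the least expected one. Its hard instances are merely trees with one extra edge from each leaf to an ancestor, and reversing the direction of all edges turns their alphabet into a polynomial one. We know of no earlier classification of this problem. Both lower bounds rest on a *sealing* construction. It places all the pieces of an existence problem in one sample, in such a way that any use of an auxiliary piece forces the whole sample.

Section 2 fixes the notation and states the problem. Section 3 gives the algorithms. Section 4 contains two lemmas that are used in the proofs of PSPACE-hardness (Section 5) and undecidability (Section 6). Section 7 collects the classification, and Section 8 lists what remains open.

## 2. Notation and Definitions

A *graph* is a finite, non-empty, node-labeled directed acyclic graph without parallel edges, taken up to isomorphism. Connectivity refers to the underlying undirected graph. The *type* of a node is the pair $(n,m)$ of its in-degree and out-degree. The node is a *source* if $n=0$ and a *sink* if $m=0$. A type is a *merge* if $n\ge2$ and $m\ge1$, and a *split* if $n\ge1$ and $m\ge2$.

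We recall the definitions of [8]. A *typed alphabet* $\Sigma_r$ is given by a finite relation $r\subseteq\Sigma\times\mathbb N\times\mathbb N$, which lists the types allowed for each label. The *extended label* of a node consists of its label and its type, and $\hat g$ is the graph $g$ with extended labels. Subgraphs always keep the extended labels of the ambient graph. An *embedding* is an injective map that preserves edges and extended labels.

The length of a path is its number of nodes, and the diameter of a graph is the greatest length of a shortest directed path. The graph $R_{\hat g}(v,k)$ is induced by the nodes reachable from $v$ by paths of length at most $k$. The graph $R_{\hat g}(v)$ is induced by all nodes reachable from $v$. For $k\geq 2$, let

$$
\begin{aligned}
I_{k-1}(g)&=\{R_{\hat g}(v,k-1): v \text{ is a source}\},\\
P_k(g)&=\{R_{\hat g}(v,k): \mathit{diameter}(R_{\hat g}(v))\ge k\},\\
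F_{k-1}(g)&=\{R_{\hat g}(v,k-1): \mathit{diameter}(R_{\hat g}(v))\le k-1\}.
\end{aligned}
$$

These sets are extended to a finite sample $G$ by union. The language $L_k(G)$ consists of the graphs whose three sets are contained in those of $G$. Throughout, $N$ is the total number of nodes of $G$.

We call $R_{\hat g}(v)$ a *cone* of $g$ when $v$ is a source. Every node lies in a cone.

**Lemma 1.** *For a graph $h$, the following are equivalent: (i) $h\in L_k(G)$ for all $k\ge2$; (ii) $h\in L_k(G)$ for some $k>N$; (iii) every cone of $h$ is a cone of a member of $G$.*

*Proof.* Clearly (i) implies (ii). For $k>N$, the set $I_{k-1}(G)$ consists of the cones of $G$. If $R_{\hat h}(v,k-1)$ is one of them, it contains all the outgoing edges announced by its labels, so it equals $R_{\hat h}(v)$. Thus (ii) implies (iii). Under (iii), every $R_{\hat h}(v)$ occurs in $G$. This graph determines the contribution of $v$ to the three sets, so (i) follows. □

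We write $L_\infty(G)$ for the set of these graphs.

**Definition 1.** *A graph is* new *for $G$ if it is connected, belongs to $L_\infty(G)$, and is not a connected component of a member of $G$. The sample* generalizes *if it has a new graph. The problem $\mathrm{GEN}(\Sigma_r)$ asks whether a given sample over $\Sigma_r$ generalizes.*

Membership in $L_\infty(G)$ is decidable, so $\mathrm{GEN}(\Sigma_r)$ is recursively enumerable (r.e.).

**Example 1.** Take a path $x\to b_2\to b_1\to t$ and two sources $e_1,e_2$, with edges $e_i\to x$ and $e_i\to b_i$. Let all labels be distinct. In a graph with these cones, a copy of $x$ cannot have two predecessors labeled $e_i$, because $b_i$ would then have in-degree three. So it has one of each, and the sample does not generalize.

If the edge $e_2\to b_2$ is deleted, the sample does generalize. Give $b_1$ two predecessors labeled $b_2$, each preceded by a copy of $x$ with two sources labeled $e_2$.

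**Remark.** We study $L_k(G)$ as defined above. Theorem 1 of [8] identifies this language with that of an inferred automaton, but the automaton can accept more. For the diamond $s\to a\to t$, $s\to b\to t$, it also accepts the graph with edges $s_i\to a_i\to t_i$ and $s_i\to b_i\to t_{1-i}$ for $i=0,1$. The cones of this graph have five nodes, so it is not in $L_5$ of the diamond.

## 3. Decision algorithms

In this section $\Sigma_r$ is fixed and $\Delta\ge2$ bounds its degrees. We replace the sample graphs by their components and discard isolated nodes. This does not change the new graphs.

### 3.1. Alphabets without merges or without splits

If $\Sigma_r$ has no merge, call a node *shared* when it is a sink. If $\Sigma_r$ has a merge but no split, call a node *shared* when it is not a source. In both cases:

- shared nodes have out-degree at most one, and their successors are shared;
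- every other node lies in exactly one cone.

The shared nodes of a graph $h$ therefore induce disjoint trees directed towards sinks, which we call *blocks*. The non-shared nodes of a cone form its *head*. Every edge lies in a head, lies in a block, or goes from a head to a block.

Let $\Gamma(h)$ be the simple bipartite graph in which a head $H$ is adjacent to a block $T$ if some edge goes from $H$ to $T$. The *arm* of such a pair is the intersection of $T$ with the cone of $H$. It is a subtree of $T$ containing the sink. A cone consists of its head and its arms, and the arms are the components of its shared part.

Suppose that $\Gamma(g)$ is a tree for every $g\in G$. The *branch* of an edge $(H,T)$ of $\Gamma(g)$ is the subgraph of $g$ formed by the arm of $(H,T)$ and all heads and blocks on the $H$-side of that edge. There are fewer than $N$ branches.

**Definition 2.** *Let $T$ be a tree with extended labels, directed towards its root. Take copies of branches of $G$, with repetitions allowed. Embed their arms in $T$, sending sinks to the root, so that the images cover $T$. Identify each arm with its image. If every node of $T$ now has the in-degree announced by its label, the resulting graph is a* recombination *of $G$ around $T$.*

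A recombination is connected. It belongs to $L_\infty(G)$, since every source keeps the cone that it had in its branch.

The next proof uses the familiar fact that local conditions are preserved by coverings [1]. The cutting and regluing is related to the edge swaps of [2].

**Lemma 2.** *The sample $G$ does not generalize if and only if (a) $\Gamma(g)$ is a tree for every $g\in G$, and (b) every recombination of $G$ belongs to $G$.*

*Proof.* For a graph covering $J\to\Gamma(h)$, define $h_J$ as follows. Take one copy of the corresponding head or block for each vertex of $J$. For each edge of $J$, copy the edges of $h$ between that head and that block. Then $h_J$ has the same cones as $h$, and it is connected if $J$ is.

A connected graph with a cycle has connected coverings of every finite degree. Hence $G$ generalizes if (a) fails. It also generalizes if (a) holds and (b) fails.

Assume (a) and (b), and let $h\in L_\infty(G)$ be connected. Let $J$ be the universal covering tree of $\Gamma(h)$, which may be infinite. We explore $h_J$, starting with one selected head. At each step, we take an unprocessed block $T$ adjacent to a selected head, select all heads adjacent to $T$, and declare $T$ processed. We claim that the union $U$ of the cones of the selected heads always embeds in a member of $G$.

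This holds initially. Suppose that $U$ embeds in $g\in G$ just before $T$ is processed. The selected heads and processed blocks span a subtree of $J$, so exactly one selected head $H$ is adjacent to $T$. The embedding preserves out-degrees, so it maps cones onto cones. Let $(H',T')$ be the image of $(H,T)$.

The embedding is injective on sources and sinks, hence on heads and blocks. The heads and blocks met by $U$, other than $T$, span a connected subgraph of $J$. Its image contains $H'$ and avoids $T'$. Thus $U$ is mapped into the branch of $(H',T')$.

The cone of each other head adjacent to $T$ occurs in $G$. It therefore embeds in a branch whose arm corresponds to its arm in $T$. These branches and the branch of $(H',T')$ form a recombination around $T$. Since $J$ is a tree, $U$ and the added cones meet one another only inside $T$. So their union embeds in this recombination, which belongs to $G$ by (b). The claim follows.

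Now $U$ has at most $N$ nodes and contains the sink of every processed block. The exploration therefore stops, and then $U=h_J$. So $J$ is finite, $\Gamma(h)$ is a tree, and $h_J=h$. An embedding of $h$ in a connected graph preserves all degrees, so it is an isomorphism. Hence $h\in G$. □

When there are merges, the tree $T$ may be exponentially large. It can nevertheless be explored one path at a time.

**Lemma 3.** *If (a) holds, one can decide in polynomial space whether $G$ has a recombination around a tree with more than $N$ nodes.*

*Proof.* Let $A$ be the disjoint union of the arms of all branches. For $u\in A$, let $e(u)$ be the number of edges that $u$ receives from the head of its branch.

The arms cover $T$, so the paths of $T$ have fewer than $N$ nodes. Hence at most $\Delta^N$ edges enter $T$ from heads, and a recombination uses at most $\Delta^N$ copies of branches.

Describe a node $x$ of $T$ by the vector $c\in\mathbb N^A$ in which $c(u)$ counts the copies of $u$ mapped to $x$. On a vector $c$, run the following nondeterministic procedure.

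1. Check that $c\neq0$ and that all nodes in its support have the same extended label. Let $n$ be the in-degree in this label. Check that $d=n-\sum_u c(u)e(u)$ is non-negative.
2. For each $u$ in the support, guess how to distribute its $c(u)$ copies among the injections from the predecessors of $u$ in $A$ to $\{1,\dots,d\}$. Reject if there is no such injection.
3. For $j=1,\dots,d$, let $c_j(u')$ count the copies of the successor of $u'$ whose injection sends $u'$ to $j$. Call the procedure on $c_j$.

Start from a guessed vector supported on the sinks of $A$, with sum at most $\Delta^N$. Accept if all checks succeed and more than $N$ calls are made.

A recombination around $T$ gives a successful run whose tree of calls is $T$. Conversely, given a successful run, distribute the copies of the arms as guessed. This embeds them in the tree of calls, covers that tree, and gives the announced in-degrees.

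The recursion has depth at most $N$, and every number has $O(N)$ bits. The lemma follows from $\mathrm{NPSPACE}=\mathrm{PSPACE}$ [16]. □

### 3.2. Alphabets with out-degree at most one

Here a connected graph is a tree directed towards its sink. The *address* of a node is the word of extended labels on its path to the sink, so the cones are the addresses of the sources. This case is an unordered version of the path closure of tree languages [18].

Let $u$ and $u'$ be nodes of members of $G$ whose successors have the same address. An *exchange* replaces the subtree of nodes that reach $u$ by a copy of the subtree of nodes that reach $u'$.

**Lemma 4.** *The sample $G$ does not generalize if and only if it is closed under exchanges.*

*Proof.* An exchange produces a connected member of $L_\infty(G)$, so the condition is necessary.

Conversely, let $h\in L_\infty(G)$ be connected. We show by induction that every subtree $U$ of $h$ containing the sink embeds in a member of $G$. This is clear for the sink alone. Suppose that $U$ embeds in $g$, and that $x\notin U$ has its successor $y$ in $U$. The image of $y$ has the same in-degree as $y$, so it has a predecessor $u$ outside the image of $U$. Some node $u'$ of $G$ has the address of $x$. The exchange of $u$ for $u'$ gives a member of $G$ in which $U\cup\{x\}$ embeds.

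Finally $h$ itself embeds in a member of $G$, and so $h\in G$. □

**Theorem 1.** *The problem $\mathrm{GEN}(\Sigma_r)$ is in $\mathrm P$ if $\Sigma_r$ has no merge, or if all its out-degrees are at most one. It is in $\mathrm{PSPACE}$ if $\Sigma_r$ has no split.*

*Proof.* Isomorphism of graphs of bounded degree is decidable in polynomial time [14], and so is condition (a).

Without merges, blocks are single nodes. A recombination then has at most $\Delta$ branches, and (b) requires $O(N^\Delta)$ tests. With out-degrees at most one, Lemma 4 requires at most $N^2$ tests.

Without splits, test (a) and then apply Lemma 3. A recombination around a tree with more than $N$ nodes is new. The remaining recombinations have at most $\Delta N$ branches, so they can be enumerated and tested in polynomial space. □

## 4. Labels and rigid trees

The first lemma lets us use arbitrarily many labels in the lower bounds.

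**Lemma 5.** *Let $g$ be a connected graph with arbitrary labels, all of whose sinks have type $(1,0)$. Suppose that $\Sigma_r$ allows $(1,1)$ and all types occurring in $g$. One can compute in polynomial time a connected graph $g^\circ$ over $\Sigma_r$, with one label per type, such that the new graphs for $\{g\}$ and for $\{g^\circ\}$ are in bijection.*

*Proof.* A *link* is a path with at least one edge whose interior nodes have type $(1,1)$ and whose ends do not. Every edge lies in exactly one link. The *word* of a link is its sequence of extended labels, including those of its ends. Number the words of the links of $g$ by $1,2,\dots$

Every link of a graph $h\in L_\infty(\{g\})$ lies in a cone, so its word has a number. Define $h^\circ$ by replacing each link with word number $i$ by a path with $i$ interior nodes, and then using one fixed label for each type. Cones are unions of links. Hence the cones of $h^\circ$ are the graphs $C^\circ$, where $C$ is a cone of $h$. The map $h\mapsto h^\circ$ is injective, takes values in $L_\infty(\{g^\circ\})$, and preserves components.

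To see that it is onto, let $h'\in L_\infty(\{g^\circ\})$. Replace each link with $i$ interior nodes by a path spelling word $i$. We must check that links with a common end $v$ give it the same label. A sink is the end of only one link. If $v$ is not a sink, then all links leaving $v$, together with any one link entering it, lie in a common cone $C^\circ$, where they agree.

The cones of the resulting graph $h$ are cones of $g$. In particular it has no parallel edges, and $h^\circ=h'$. □

A binary tree is *full* if every node that is not a leaf has two children.

**Lemma 6.** *Let $f:t\to W$ be a map of finite full binary trees that sends the root to the root, children to children and leaves to leaves. If $f$ is injective on leaves, it is an isomorphism.*

*Proof.* This is clear if $t$ is a leaf. Otherwise, by induction, each of the two subtrees under the root of $t$ is mapped isomorphically onto a subtree under the root of $W$. Injectivity on leaves makes these two images different. □

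## 5. PSPACE-hardness

### 5.1. Schemes

In this section, trees are drawn with the root at the top.

**Definition 3.** *A* scheme *is a finite rooted tree $S$ in which each leaf $\ell$ has a* binder *$\beta(\ell)$, which is a proper ancestor of the parent of $\ell$.*

*Consider a finite rooted tree $t$ labeled by nodes of $S$, the root by the root, children by children and leaves by leaves. A leaf labeled $\ell$ is* bound *by its ancestor labeled $\beta(\ell)$. The tree $t$ is a* realization *of $S$ if every node that is not a leaf either has two children and binds no leaf, or has one child and binds exactly one leaf.*

A node labeled $s$ is called a *copy* of $s$. Realizations have the shape of closed linear λ-terms (see [19] for their graphs), although we use no facts about these.

Given a realization $t$, direct its edges towards the root, add an edge from every leaf to the node that binds it, and add an edge from the root to a new sink. The resulting graph $g(t)$ has only the types $(0,2)$, $(2,1)$ and $(1,0)$. The cone of a copy of $\ell$ is always the same graph $C_\ell$: the path from $\ell$ to the sink, with the extra edge $(\ell,\beta(\ell))$.

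**Lemma 7.** *The map $t\mapsto g(t)$ is a bijection between the realizations of $S$ and the connected graphs whose cones are all of the form $C_\ell$.*

*Proof.* The labels allow $t$ to be recovered from $g(t)$. Now let $h$ be connected with such cones. Every node of $h$ other than a sink has exactly one successor labeled by its parent in $S$, or by the sink label in the case of the root. These edges form trees. All other edges go from a leaf to one of its own ancestors, so there is only one tree. Each copy of a non-leaf of $S$ lies in a cone and therefore has a child. Its in-degree is two, which is the condition in Definition 3. □

For a set $X$ of at least two nodes, let $W(X)$ be a full binary tree with one leaf for each element of $X$, having that element as its binder. Two copies of a leaf cannot be bound by the same node, so Lemma 6 gives the following.

**(R)** *Suppose that the subtree of a scheme at some node is $W(X)$, and that none of its nodes is a binder. Then, in every realization, the subtree at each copy of that node is a copy of $W(X)$.*

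Call a scheme *plain* if it has at least two leaves and the parent $\pi$ of each leaf satisfies two conditions:

- $\pi$ has at least three proper ancestors;
- the leaves below $\pi$ have pairwise distinct binders, all of which are proper ancestors of $\pi$.

### 5.2. Encoding quantified formulas

Deciding the truth of $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, with $\varphi$ in 3-CNF, is PSPACE-complete [17].

**Lemma 8.** *From $\Phi$ one can compute in polynomial time a plain scheme that has a realization if and only if $\Phi$ is true. Every realization has at least $2^n$ nodes.*

*Proof.* The scheme has levels $i=1,\dots,n+1$. Each level has *tokens* and *menus*, where a menu is a family of sets of tokens.

Every level has tokens $p_i^0$ and $p_i^1$. A level $i\le n$ also has tokens $[i,j,b,c]$ for $1\le j\le i$ and $b,c\in\{0,1\}$. Level $n+1$ has one token for each occurrence of a literal in $\varphi$. The menus are as follows.

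1. For $i>1$, a menu with the sets $\{p_{i-1}^0\}$ and $\{p_{i-1}^1\}$.
2. For $i\le n$ and each $j<i$, a menu with the four sets
$$\{[i-1,j,b,c],\ [i,j,1-b,0],\ [i,j,1-b,1]\},\qquad b,c\in\{0,1\}.$$
3. For $i\le n$, a menu for the quantifier. If $Q_i=\exists$, it has the sets $\{[i,i,1-b,0],[i,i,1-b,1]\}$ for $b\in\{0,1\}$. If $Q_i=\forall$, it has the single set $\{[i,i,0,1],[i,i,1,1]\}$.
4. For $i=n+1$ and each $j\le n$, a menu with four sets indexed by $b,c\in\{0,1\}$. Each consists of $[n,j,b,c]$ and the occurrences of literals made false by $x_j=b$.
5. For $i=n+1$ and each clause, a menu with the non-empty sets of occurrences in that clause.

Give each menu a further token of its level, called its *ticket*, and add this ticket to all its sets.

The scheme consists of a path from the root, the *trunk*, with trees attached. For $i=1,\dots,n+1$ in turn, the trunk lists the tokens of level $i$ starting with $p_i^0$, then one node for each menu of level $i$, and then a node $f_i$. For every set $X$ of a menu, attach $W(X)$ under the node of that menu. Let $f_{n+1}$ be the root of $W(\{p_{n+1}^0,p_{n+1}^1\})$. Only tokens are binders, and the scheme is plain.

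*Shape of the realizations.* A *call of level $i$* is the subtree at a copy of $p_i^0$. We claim that it consists of:

- a single copy of the trunk from $p_i^0$ to $f_i$;
- exactly one tree $W(X)$ under each menu node;
- under $f_i$, two calls of level $i+1$, or the two leaves if $i=n+1$.

We use downward induction on $i$. First, below each copy of $f_i$ there is a leaf whose binder is $p_i^0$. For $i=n+1$ this follows from (R). For $i\le n$, the node $f_i$ is not a binder, so its copy has two calls under it. Each contains a tree from menu 1. They cannot use the same token, so one of them uses $p_i^0$.

A copy of a menu node has two children. By (R), they cannot both be roots of attached trees, since both would use the ticket. So one child is on the trunk. A copy of a token also has a child on the trunk. Hence every copy of a trunk node of level $i$ leads down to a copy of $f_i$.

The root of a call binds at most one leaf, so the call contains just one copy of $f_i$. Thus its trunk does not branch, which proves the claim.

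A realization is therefore a complete binary tree of calls, with one set chosen from each menu of each call. The only constraint is that each token of a call occurs exactly once among the sets chosen by that call and by its immediate subcalls. In particular, there are $2^n$ calls of level $n+1$.

*Meaning of the choices.* Say that a call *reads* $x_j=b$ if it chooses a set with index $b$ from its menu for $j$ in item 2 or 4.

Suppose that a call of level $i\le n$ reads $x_j=b$. Among its tokens $[i,j,\cdot,\cdot]$, it leaves exactly $[i,j,b,0]$ and $[i,j,b,1]$ to its subcalls. So both subcalls must read $x_j=b$, and they can do so by taking different values of $c$. Likewise, item 3 makes them read a common, freely chosen value of $x_i$ if $Q_i=\exists$, and the two different values if $Q_i=\forall$.

In a call of level $n+1$, item 4 uses exactly the occurrences that are false under the assignment read. Item 5 must use exactly the remaining ones. This is possible if and only if every clause has a true literal. Hence a realization exists if and only if $\Phi$ is true. □

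### 5.3. Sealing a scheme

We need a small sample that contains every cone $C_\ell$, even though $S$ may have no realization.

**Lemma 9.** *From a plain scheme $S$ one can compute in polynomial time a scheme $S'$ and a realization $t_0$ of $S'$ such that:*

1. *every leaf of $S'$ has a copy in $t_0$;*
2. *if $S$ has a realization, then $S'$ has a realization other than $t_0$;*
3. *every realization of $S'$ other than $t_0$ contains a realization of $S$ as a subtree.*

*Proof.* Let $\ell_1,\dots,\ell_m$ be the leaves of $S$, and let $\pi_j$ be the parent of $\ell_j$. Put a path $z_1,\dots,z_m,a_1,\dots,a_{m-1}$ above the root of $S$, with $z_1$ as the new root. Define

$$X_j=\{z_j\}\ \cup\ \{a_i:i>j\}\ \cup\ \{\text{proper ancestors of }\pi_j\text{ in }S\text{ other than }\beta(\ell_j)\}.$$

Attach the *filler* $Y_j=W(X_j)$ under $\pi_j$. This is the scheme $S'$. No filler node is a binder, so (R) applies to the fillers.

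Let *piece $j$* be the path from the root of $S$ to $\pi_j$, with $\ell_j$ and $Y_j$ under $\pi_j$. To build $t_0$, start with the path $z_1,\dots,z_m,a_1,\dots,a_{m-1}$ followed by piece $m$. For each $j<m$, attach under its node $a_j$ a new path $a_{j+1},\dots,a_{m-1}$, followed by piece $j$. The new path is empty when $j=m-1$.

The filler of piece $j$ has one leaf for $z_j$ and one for each node of the new path. Together with $\ell_j$, it also supplies one leaf for each proper ancestor of $\pi_j$ in the piece. All other non-leaves have two children. So $t_0$ is a realization, and (1) holds.

If $S$ has a realization, take a complete binary tree with levels labeled $z_1,\dots,a_{m-1}$, and put two copies of that realization under each copy of $a_{m-1}$. This realization of $S'$ has no fillers, which proves (2).

For (3), let $t$ be a realization of $S'$ in which no subtree realizes $S$. We show that $t=t_0$.

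*Step 1: the subtree at each copy of the root of $S$ is a piece.* This subtree contains a filler node, since otherwise it would realize $S$. By (R), it contains a complete copy of some $Y_j$, under a copy $x$ of $\pi_j$. Since $\pi_j\notin X_j$, the node $x$ binds no leaf of this filler. So $x$ has a second child $y$.

Suppose that the subtree at $y$ contains a filler $Y_{j'}$, possibly with $j'=j$. Each of $X_j$ and $X_{j'}$ omits at most one proper ancestor of $\pi_j$ in $S$. There are at least three such ancestors, so one lies in both sets. Its copy above $x$ would bind two leaves, which is impossible.

Thus all leaves of the subtree at $y$ are copies of leaves of $S$ below $\pi_j$. By plainness, they are bound by copies of proper ancestors of $\pi_j$ in $S$. The filler has taken all of these except the copy of $\beta(\ell_j)$. So there is exactly one such leaf, and by plainness it is a copy of $\ell_j$. Its parent is $x$, so this leaf is $y$. Every proper ancestor of $x$ in the subtree now binds a leaf and has only one child. Hence the subtree is piece $j$.

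*Step 2: the pieces are arranged as in $t_0$.* The pieces below a copy of $a_1$ have distinct indices, because piece $j$ uses $z_j$. A copy of $a_i$ has a single child if and only if some piece $j<i$ lies below it.

We prove, by downward induction on $i$, that if a copy $x$ of $a_i$ has two children, then its subtree is the subtree of $t_0$ at the node $a_i$ of the initial path. Note that all pieces below $x$ have index at least $i$.

For $i=m-1$, the two pieces must be $m-1$ and $m$. For $i<m-1$, consider a child $x'$ of $x$. There are two cases.

- If $x'$ has two children, its subtree is known by induction and contains piece $m$.
- If $x'$ has one child, then piece $i$ lies below it. Every node on the way from $x'$ to that piece binds a leaf of $Y_i$. So the subtree at $x'$ is the path $a_{i+1},\dots,a_{m-1}$ followed by piece $i$.

Since the indices are distinct, $x$ has one child of each kind. This completes the induction.

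The node $a_1$ is not a binder, so any copy of it has two children and has all $m$ pieces below it. Its ancestors $z_1,\dots,z_m$ then all bind leaves and have one child each. Hence $t=t_0$. □

**Theorem 2.** *If $\Sigma_r$ allows the types $(0,2)$, $(2,1)$, $(1,1)$ and $(1,0)$, then $\mathrm{GEN}(\Sigma_r)$ is PSPACE-hard, even for samples consisting of one connected graph.*

*Proof.* Apply Lemma 8 and then Lemma 9 to $\Phi$. By Lemma 9(1), the cones of $g(t_0)$ are exactly the graphs $C_\ell$ for the leaves of $S'$. By Lemma 7, its new graphs correspond to the realizations of $S'$ other than $t_0$. One exists if and only if $\Phi$ is true. Lemma 5 transfers the instance to $\Sigma_r$. □

## 6. Undecidability

### 6.1. Ports

A cone does not normally constrain the predecessors that lie outside it. With both merges and splits, the mechanism of Example 1 lets us give each incoming edge a prescribed role.

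Let every label have a finite set of input ports and a finite set of output ports. A *ported graph* is a finite labeled acyclic multigraph in which each edge joins an output port to an input port, and each port is used exactly once. A *ported cone* is the part reachable from a source. Some of its input ports may be unused within it.

The *gadget* of a label with $n$ input ports and $m$ output ports has three parts.

- A path $c,b_1,\dots,b_n$, whose first node $c$ is the *center*.
- If $n\ge1$, a full binary tree directed towards its root, whose leaves $e_1,\dots,e_n$ are the *entries*. There is an edge from its root to $c$, and an edge from each $e_j$ to $b_j$.
- If $m\ge1$, a full binary tree directed away from its root, whose $m$ leaves are the *exits*. The last node of the path has an edge to its root. If $m=0$, the last node has an edge to a sink instead.

All nodes in the gadgets of all labels receive distinct labels. For a ported graph $h$, obtain $h^*$ by replacing each node by its gadget, and each edge by an edge from the corresponding exit to the corresponding entry. The types occurring in $h^*$ are among $(0,1)$, $(1,1)$, $(1,0)$, $(2,1)$ and $(1,2)$. The map $h\mapsto h^*$ is injective and preserves components.

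**Lemma 10.** *For a ported graph $g$, the language $L_\infty(\{g^*\})$ consists of the graphs $h^*$ such that every ported cone of $h$ is a ported cone of $g$.*

*Proof.* A ported cone of $h$ and the corresponding cone of $h^*$ determine each other. It remains to show that every $h'\in L_\infty(\{g^*\})$ has the form $h^*$.

Delete from $h'$ the edges from exits to entries. Every node remains connected to a center, because this holds in each cone of $g^*$.

Fix a center $c$. The nodes that it now reaches form the first and third parts of its gadget. If $n\geq1$, the other nodes that reach $c$ form a full binary tree, and their labels map it to the tree of entries as in Lemma 6. Each copy of $e_j$ in this tree has an edge to the node $b_j$ on the path starting at $c$, again because this holds in each cone. Since $b_j$ has in-degree two, there is at most one such copy.

By Lemma 6, $c$ lies in a complete copy of its gadget. The degrees leave no room for further edges other than the deleted ones. Thus all components are gadgets. Restoring the deleted edges and contracting the gadgets gives $h$, which is acyclic because every entry of a gadget reaches all its exits. □

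### 6.2. Tilings

A *Wang tile* is a unit square with colored sides. In a tiling, adjacent sides must have equal colors. Deciding whether a finite set of Wang tiles admits a doubly periodic tiling of the plane is r.e.-complete [11, 12].

Encoding tilings by local conditions is classical [4, 5]. The idea of attaching all possible fragments to one graph appears, for a different purpose, in [7].

**Lemma 11.** *From a finite non-empty set of Wang tiles one can compute a connected ported graph $g$ with the following property. There is a connected ported graph $h\neq g$ whose ported cones all occur in $g$ if and only if the tiles admit a doubly periodic tiling.*

*Proof.* We use the following labels.

- A *face* is labeled by a tile. It has input ports 1 and 2, and output ports north, south, east and west.
- A *horizontal side* is labeled by a color. It has input ports north and south, and output ports east and west. A *vertical side* is defined symmetrically.
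- A *corner* has the four directions as input ports and has no output port.
- A *star* has no input port and one output port.

For a tile $\tau$, take its face, its four colored sides and its four corners. Join the face to its sides and each side to its two corners. Each edge leaves through the port naming its direction and enters through the opposite port. Adding a star joined to port $i\in\{1,2\}$ of the face gives a ported cone $C_{\tau,i}$.

We first show that some ported graph has only these cones if and only if there is a doubly periodic tiling. Such a tiling gives a tiled torus with both periods at least two. Its faces, sides and corners, with two stars for each face, form the required graph.

Conversely, take such a graph. For a face $f$, let $\rho(f)$ be the face whose west side is the east side of $f$. Let $\sigma(f)$ be the face whose south side is the north side of $f$. Every port is used once, so $\rho$ and $\sigma$ are permutations of the faces.

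Both $\rho\sigma(f)$ and $\sigma\rho(f)$ have the north-east corner of $f$ as their south-west corner. A face is determined by that corner, by following the ports backwards. Hence $\rho\sigma=\sigma\rho$. Placing the tile of $\rho^x\sigma^y(f)$ at position $(x,y)$ gives a doubly periodic tiling.

Now let $g$ be the disjoint union of all the $C_{\tau,i}$, together with a new source $z$. This source has a fresh label and one edge to every unused input port. The ported cones of $g$ are the $C_{\tau,i}$ and the cone $Z$ of $z$, which is $g$ without its stars.

It suffices to prove that a connected $h$ with these cones equals $g$ if it contains a copy of $Z$. In that copy, every port is used except one input port of each face. The edge entering such a port lies in some cone, so it comes from a star or from another copy $z'$ of $z$.

In the latter case the cone of $z'$ is also a copy of $Z$. Then $z'$ feeds the north input port of the north side of this face. But that port is already fed by the first copy of $z$. So all the missing edges come from stars. We obtain a copy of $g$ with all its ports used, and $h=g$ by connectivity. □

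Lemmas 11, 10 and 5, applied in this order, give the following.

**Theorem 3.** *If $\Sigma_r$ allows the types $(0,1)$, $(1,1)$, $(1,0)$, $(2,1)$ and $(1,2)$, then $\mathrm{GEN}(\Sigma_r)$ is r.e.-complete, even for samples consisting of one connected graph.*

## 7. The trichotomy

Call a typed alphabet *hereditary* if it allows the types $(0,1)$, $(1,1)$ and $(1,0)$ of strings, and its set of types is closed under decreasing by one any degree that is at least two. Every alphabet specified by positive upper bounds on the degrees is hereditary.

**Theorem 4.** *Let $\Sigma_r$ be a hereditary typed alphabet, and let $D$ be its set of types.*

1. *If $(2,1)\notin D$, or if $D$ contains neither $(0,2)$ nor $(1,2)$, then $\mathrm{GEN}(\Sigma_r)$ is in $\mathrm P$.*
2. *If $(2,1),(0,2)\in D$ and $(1,2)\notin D$, then $\mathrm{GEN}(\Sigma_r)$ is PSPACE-complete.*
3. *If $(2,1),(1,2)\in D$, then $\mathrm{GEN}(\Sigma_r)$ is r.e.-complete, and hence undecidable.*

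*Proof.* A hereditary alphabet has a merge exactly when $(2,1)\in D$, and a split exactly when $(1,2)\in D$. If it allows neither $(0,2)$ nor $(1,2)$, all its out-degrees are at most one. Apply Theorems 1, 2 and 3. □

**Corollary 1.** *Let $s(N)$ be the maximum, over the generalizing samples with at most $N$ nodes, of the number of nodes of a smallest new graph. In case 1, $s(N)=O(N)$. In case 2, $2^{N^\varepsilon}\le s(N)\le2^{O(N)}$ for some $\varepsilon>0$ and all large $N$. In case 3, $s$ has no computable upper bound.*

*Proof.* If condition (a) of Lemma 2 fails, some covering has more than $N$ and at most $2N$ nodes. An exchange has at most $2N$ nodes. A recombination has at most $\Delta N$ nodes when there are no merges, and at most $N\Delta^N$ nodes when there are no splits. This gives the upper bounds.

For the lower bound in case 2, apply the reduction of Theorem 2 to a true formula with $n$ variables and one clause. The sample has size polynomial in $n$. By Lemmas 8 and 9(3), every new graph has at least $2^n$ nodes, since Lemma 5 only subdivides the edges of these graphs.

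In case 3, a computable bound would give a decision procedure by exhaustive search. □

## 8. Conclusions and Future work

For strings and trees, a large window prevents a k-TSS learner from leaving its sample. For directed acyclic graphs, the difficulty of telling whether it does so is governed by the three node types $(2,1)$, $(0,2)$ and $(1,2)$. The number of labels plays no role. The direction of the edges does: adding $(0,2)$ and $(2,1)$ to the types of strings gives a PSPACE-complete problem, while adding their reversals gives a polynomial one.

Two questions remain open. First, Theorems 1–3 do not assume heredity, but they leave some non-hereditary alphabets unclassified, such as the one with types $(0,1)$, $(2,2)$ and $(1,0)$.

Second, one may give $k$ as part of the input and ask for a connected graph in $L_k(G)$ that is not a component of the sample. By Lemma 1, both of our lower bounds apply to this problem, with $k=N+1$. Our upper bounds use the bounded depth of the cones, and we do not know whether they persist for smaller windows.

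## References

[1] D. Angluin. Local and global properties in networks of processors. In *Proceedings of the 12th ACM Symposium on Theory of Computing*, pages 82–93, 1980.

[2] J. Blum and F. Drewes. Language theoretic properties of regular DAG languages. *Information and Computation*, 265:57–76, 2019.

[3] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Inventiones Mathematicae*, 202:839–874, 2015.

[4] V. K. Bulitko. Graphs with prescribed environments of the vertices. *Trudy Mat. Inst. Steklov.*, 133:78–94, 1973.

[5] E. Csóka. An undecidability result on limits of sparse graphs. arXiv:1108.4995, 2011.

[6] R. M. Esselstein and P. Winkler. Building graphs from colored trees. *Electronic Journal of Combinatorics*, 17(1):R161, 2010.

[7] P. Fraigniaud, M. Göös, A. Korman, and J. Suomela. What can be decided locally without identifiers? arXiv:1302.2570, 2013.

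[8] A.-J. Gallego, D. López, and J. Calera-Rubio. Grammatical inference of directed acyclic graph languages with polynomial time complexity. *Journal of Computer and System Sciences*, 95:19–34, 2018.

[9] P. García. Learning k-testable tree sets from positive data. Technical Report DSIC/II/46/1993, Universidad Politécnica de Valencia, 1993.

[10] P. García and E. Vidal. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12:920–925, 1990.

[11] Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13:319–321, 1972.

[12] E. Jeandel. The periodic domino problem revisited. *Theoretical Computer Science*, 411:4010–4016, 2010.

[13] D. López, J. Calera-Rubio, and A.-J. Gallego-Sánchez. Inference of k-testable directed acyclic graph languages. *JMLR Workshop and Conference Proceedings*, 21:149–163, 2012.

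[14] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25:42–65, 1982.

[15] V. Naidenko and Yu. Orlovich. On a special case of the generalized neighbourhood problem (in Russian). arXiv:cs/0111061, 2001.

[16] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[17] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of the 5th ACM Symposium on Theory of Computing*, pages 1–9, 1973.

[18] J. Virágh. Deterministic ascending tree automata I. *Acta Cybernetica*, 5:33–42, 1980.

[19] N. Zeilberger. Linear lambda terms as invariants of rooted trivalent maps. *Journal of Functional Programming*, 26:e21, 2016.
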